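# An Average-Case Complete Robust Learning Problem for Horn Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust (proper agnostic) learning of Horn clauses on random instances. We construct a single family of vertex-transitive graphs, specified by a finite rule on equalities between tuples, and delete vertices, edges or both independently at fixed dyadic rates. We show that finding a maximum independent set in what remains is complete for average-case NP, in the sense of randomised heuristic schemes. An algorithm that succeeds on just an inverse polynomial fraction of the instances, at all large sizes, already makes all of NP easy on average. We deduce the same statements for robustly learning one Horn clause from the examples associated with these graphs and, after padding, for any fixed number of clauses. The results concern inverse polynomial accuracy, and the rule encodes a universal machine.

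## 1 INTRODUCTION AND MOTIVATION

Inductive Logic Programming (ILP) systems search restricted languages of Horn clauses, and the target concept seldom belongs to the language searched. Robust learning (Höffgen and Simon, 1992) models this situation by asking for a hypothesis almost as good as the best one available. Jappy, Nock and Gascuel (Jappy et al., 1996) proved by a reduction from Clique that sets of $k$ function-free Horn clauses are not robustly learnable unless RP = NP. Their result covers determinate and local clauses. Later work has considerably strengthened such worst-case results (Feldman et al., 2012), (ten Cate, 2026).

Worst-case results do not tell us how a heuristic behaves on typical data. For this reason, Jappy et al. closed their study by calling for models with restricted distributions and average running times, in the spirit of U-learnability (Muggleton, 1994). They predicted a link with the theory of average-case completeness, or RNP-completeness (Levin, 1986), (Gurevich, 1991). Average-case learning has since been connected with one-way functions (Blum et al., 1993), (Hirahara and Nanashima, 2023) and with the refutation of random formulas (Daniely and Shalev-Shwartz, 2016). The hardness assumptions used there are not known to follow from the average-case hardness of NP.

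The difficulty lies in obtaining completeness for a simple distribution. Every natural NP-complete problem is complete for some distribution (Livne, 2010), but that distribution is built from the outputs of a reduction. Complete problems with uniform instances are known for tilings (Levin, 1986) and matrices (Blass and Gurevich, 1995), among others. The closest to our work is an edge colouring problem on random directed graphs (Venkatesan and Levin, 1988), (Levin and Venkatesan, 2018). In these problems an instance carries its own rules, and the reduction reaches only a small fraction of the instances. Completeness then leaves open the difficulty of a typical instance. In another direction, independent set is known to remain hard after random deletions from a worst-case graph (Bennett et al., 2019). There the hard input is written into the graph before the deletions.

In this paper we establish the predicted link, using the examples of Jappy et al. We start from one graph for each size, in which all vertices are alike, and delete vertices or edges independently. The deletions are the only input. We prove the following alternative.

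- If NP is easy on average, a polynomial-time learner finds the best clause on almost every instance.
- If it is not, then for every polynomial-time learner and every constant $c$, the probability of finding the best clause is below $n^{-c}$ for infinitely many sizes $n$.

The underlying theorem concerns maximum independent sets, or equivalently maximum cliques in the complement graph. To our knowledge, it is the first average-case completeness result for this problem on a random graph with independent vertices or edges.

Section 2 defines the learning problem and the random model. Section 3 proves the completeness theorem for graphs. Section 4 transfers it to Horn clauses, and Section 5 discusses its scope.

## 2 FORMAL PRELIMINARIES

### 2.1 Learning Horn Clauses

Background knowledge is incorporated in the examples, which are ground clauses (Kietz and Džeroski, 1994). The class $k$-HORN consists of the sets of at most $k$ function-free nonrecursive Horn clauses. A hypothesis covers an example if one of its clauses $\theta$-subsumes it.

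Let $V$ be a finite set, with a unary predicate $a_v$ for each $v\in V$, and let $l$ be a constant. For $T\subseteq V$, put
$$\mathrm{ex}(T)=q(l)\leftarrow\bigwedge_{v\in V\setminus T}a_v(l).$$
A graph $G$ whose vertices lie in $V$ defines a *sample*. Each vertex $v$ gives a positive example $\mathrm{ex}(\{v\})$, and each edge $vw$ gives a negative example $\mathrm{ex}(\{v,w\})$. This is the construction of (Jappy et al., 1996), applied to the complement of $G$. We use the uniform distribution on the sample.

For $I\subseteq V$, the *basic clause* $q(X)\leftarrow\bigwedge_{v\notin I}a_v(X)$ covers $\mathrm{ex}(T)$ exactly when $T\subseteq I$. Let $\alpha_k(G)$ be the largest size of a union of $k$ independent sets of $G$, and write $\alpha=\alpha_1$.

**Lemma 1** *Let $\mathcal H\subseteq k$-HORN contain all sets of at most $k$ basic clauses. The least number of errors of a hypothesis of $\mathcal H$ on the sample of $G$ is $|V(G)|-\alpha_k(G)$. From an optimal hypothesis one can compute, in polynomial time, $k$ independent sets whose union has size $\alpha_k(G)$, and conversely.*

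**Proof** The examples contain only one constant, so a subsuming substitution sends every variable to $l$. Every clause therefore behaves on the sample like a basic clause, which is easy to compute. We take $I=\emptyset$ for a clause that covers nothing.

A hypothesis thus gives sets $I_1,\dots,I_k$, which we may intersect with $V(G)$. Its errors are the vertices outside their union and the edges inside one of them. If an edge lies inside one of them, remove one of its endpoints from all the sets. This creates one error and removes at least one. Repeating the step yields independent sets without increasing the number of errors. For independent sets, that number is $|V(G)|-|\bigcup_j I_j|$. □

### 2.2 Random Instances

We write $[n]=\{1,\dots,n\}$. A tuple is *injective* if its entries are distinct.

**Definition 1 (Pattern graph)** *A rule of arity $r$ is a set $\Pi$ of subsets of $[r]\times[r]$, closed under transposition. The vertices of $\Gamma_n(\Pi)$ are the injective $r$-tuples over $[n]$. Distinct vertices $v,w$ are adjacent if $\{(i,j):v_i=w_j\}\in\Pi$.*

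Every permutation of $[n]$ acts as an automorphism, so these graphs are vertex-transitive. They have polynomial size for fixed $\Pi$.

**Definition 2 (Thinning)** *Fix dyadic rationals $p_V,p_E\in(0,1]$, not both equal to $1$. To thin a graph, mark each vertex with probability $p_V$ and each edge with probability $p_E$, all independently. Keep the marked vertices and the marked edges between them.*

For $r=1$ and $p_V=1$, the model includes the Erdős–Rényi graph $G(n,p_E)$. Independent sets in thinned Kneser graphs, which have an analogous definition on unordered tuples, are studied in (Balogh et al., 2009) and (Bollobás et al., 2016). For $p_V=1/2$ and $p_E=1$, an instance is simply one fair coin per vertex.

### 2.3 Robust Learning on Average

A hypothesis of $\mathcal H$ is *$\epsilon$-optimal* if its error exceeds the least error in $\mathcal H$ by at most $\epsilon$. Fix a sequence of graphs $\Gamma_n$. The learner receives $n$, $\epsilon$ and random examples from the sample of a thinning $G$ of $\Gamma_n$. Probabilities are taken over $G$, the examples and the learner's coins.

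**Definition 3** *The class $\mathcal H$ is robustly learnable on average if some learner, also given $\delta$, outputs an $\epsilon$-optimal hypothesis with probability at least $1-\delta$, in time polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

*It is occasionally robustly learnable if, for some constant $c$, some learner running in time polynomial in $n$ and $1/\epsilon$ outputs an $\epsilon$-optimal hypothesis with probability at least $n^{-c}$, for every $\epsilon>0$ and all large $n$.*

By Lemma 1, there is always an optimal hypothesis of polynomial size, so no separate size parameter is needed.

For average-case complexity we follow (Bogdanov and Trevisan, 2006). A *heuristic scheme* for a language, under distributions $(D_j)$, is a randomised algorithm running in time polynomial in $j$ and $1/\delta$. It must answer correctly with probability at least $3/4$ on all inputs outside a set of $D_j$-probability $\delta$. We say that *NP is easy on average* if every language in NP has such a scheme under every polynomial-time samplable sequence of distributions. This is the inclusion $(\mathrm{NP},\mathrm{PSamp})\subseteq\mathrm{HeurBPP}$.

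We use the following two published results.

**Lemma 2 (Impagliazzo and Levin, 1990), (Ben-David et al., 1992)** *Suppose that every language in NP has a heuristic scheme under the uniform distribution. Then NP is easy on average. Moreover, every NP search problem has a randomised algorithm running in time polynomial in $j$ and $1/\delta$ with the following guarantee. On all but a fraction $\delta$ of the inputs of length $j$, it finds a witness with probability at least $3/4$ whenever one exists.*

**Lemma 3 (Fagin, 1974)** *Every isomorphism-invariant NP property of finite relational structures is defined by a sentence $\exists\bar R\,\forall\bar x\,\exists\bar x'\,\psi$, where $\bar R$ is a tuple of relation symbols and $\psi$ is quantifier-free.*

This is Fagin's theorem in Skolem normal form, as used in (Papadimitriou and Yannakakis, 1991).

## 3 A COMPLETENESS RESULT FOR THINNED PATTERN GRAPHS

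**Theorem 1** *There is a rule $\Pi$ such that, for all rates allowed by Definition 2, the following statements about a thinning $G$ of $\Gamma_n(\Pi)$ are equivalent.*

*(a) NP is easy on average.*

*(b) Some randomised algorithm finds a maximum independent set of $G$ with probability at least $1-\delta$, in time polynomial in $n$ and $1/\delta$.*

*(c) For some constant $c$ and all large $n$, some randomised polynomial-time algorithm finds an independent set of size at least $\alpha(G)-n^2$ with probability at least $n^{-c}$.*

The idea is to build a graph with many maximum independent sets, and to let the deletions break the tie between them. Each maximum independent set spells out a list of strings and proves that some of them belong to a universal NP language. The largest random fluctuations dictate the strings. Smaller fluctuations make it profitable to supply a proof whenever one exists.

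Several ingredients have earlier sources. Conflict graphs of local assignments appear in (Feige et al., 1996) and (Panconesi and Ranjan, 1993). Enlarging vertices so that conflicts survive deletions is used in (Bennett et al., 2019). Ordering a random structure by degrees goes back to (Babai et al., 1980), and the final amplification is the argument of (Yao, 1982).

**Proof** Assume (a), and let $N$ be the number of vertices of $\Gamma_n(\Pi)$. The rates are dyadic, so $G$ is a function of a uniform bit string. Append $\lceil\log_2(N+1)\rceil$ bits describing a threshold, and consider the problem of finding an independent set at least as large as the threshold.

Given $G$, draw a uniform string among those producing it. For every threshold, run the search algorithm of Lemma 2 with parameter $\delta/(8N)$, repeating it $O(\log(N/\delta))$ times. Return the largest independent set found. This proves (b), and (b) clearly implies (c).

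It remains to construct $\Pi$ and to prove that (c) implies (a). We do so through six properties. Throughout, $n$ is sufficiently large.

**(P1.1)** *There is a language $K\in\mathrm{NP}$ with the following property. Suppose that a randomised polynomial-time algorithm decides $K$, with error at most $1/10$, on all but a fraction $O((\log j)/j)$ of the strings of each length $j$. Then (a) holds.*

Parse a string $s$ as a self-delimiting description of a nondeterministic machine, a self-delimiting integer $i$, an input of $i$ bits, and padding. The code for $i$ has at most $2\log_2 i+1$ bits. Put $s$ in $K$ if the machine accepts that input within $|s|$ steps.

To decide a fixed NP language on a uniform input of length $i$, write the appropriate prefix and pad randomly to length $j$. The prefix has probability $\Omega(i^{-2})$. The resulting string is therefore exceptional with probability $O(i^2(\log j)/j)$. Choose $j$, polynomial in $i$ and $1/\delta$, so that this is at most $\delta/10$ and $j$ exceeds the machine's running time. For all but a fraction $\delta$ of the inputs, the total error is then at most $1/5$. Lemma 2 gives (a).

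*Strings in a structure.* Let $\Omega$ have $m\ge 8$ elements, and let $Z$ be an 8-ary relation on it. For distinct $u,u'\in\Omega$, consider the injective 8-tuples beginning with $(u,u')$. Let $\sigma(u,u')$ be the number of these tuples in $Z$, minus the number outside $Z$.

Call $u$ *legible* if the $m-1$ numbers $|\sigma(u,u')|$ are nonzero and pairwise distinct. In that case, list the numbers $\sigma(u,u')$ by increasing absolute value. Their signs form a string $\mathrm{str}_Z(u)$ of $m-1$ bits.

For $W\subseteq\Omega$, call $(Z,W)$ *valid* if every $u\in W$ is legible and $\mathrm{str}_Z(u)\in K$. In particular, $(Z,\emptyset)$ is always valid. Validity is an isomorphism-invariant NP property. Fix a sentence $\exists\bar R\,\forall\bar x\,\exists\bar x'\,\psi$ defining it, and let $h\ge1$ be the length of $\bar x$.

*Items.* An item is a pair $(t,y)$. Its *type* $t$ belongs to a fixed finite set, and its *payload* $y$ is an injective tuple over $[n]$ of length $\ell_t$. Items assert truth values of atoms. There are three kinds.

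- A *proof item* specifies values for $\bar x,\bar x'$, together with truth values for the relational atoms of $\psi(\bar x,\bar x')$ that make this formula true. It asserts those truth values. Its payload lists the distinct entries of $\bar x,\bar x'$ in order of first occurrence. Its type records their equality pattern and the truth values.
- The *bonus types* $B_0,B_1$ have length $h+3$. The item $(B_1,y)$ asserts $W(y_1)$, and $(B_0,y)$ asserts nothing.
- The *data types* $D_0,D_1$ have a length $\ell\ge 2h+34$, chosen larger than all the other lengths. The item $(D_\beta,y)$ asserts that $Z(y_1,\dots,y_8)$ has truth value $\beta$.

Two distinct items *conflict* if they give opposite values to an atom, if they are proof items with the same $\bar x$, or if they are bonus items with the same payload. Conflict depends only on the types and on the equalities between payload entries.

*The graph $\Delta_n$.* Put $r_0=2\sum_t\ell_t$. The vertices of $\Delta_n$ are all the injective $r_0$-tuples over $[n]$. We divide a vertex $v$ into one *segment* $(L_t(v),R_t(v))$ for each type $t$. The left and right halves of this segment both have length $\ell_t$.

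A vertex has no type of its own, but acquires one relative to another vertex. Say that $v$ is a *$t$-child* of $f$ if it agrees with $f$ outside segment $t$ and
$$L_t(v)=R_t(f).$$
It then *represents* the item $(t,R_t(v))$. It is *admissible* if $t$ is a data type, or if $R_t(v)$ shares no entry with $f$. Two distinct vertices are *$t$-siblings* if they differ only in $R_t$.

Distinct vertices $v,w$ are adjacent in $\Delta_n$ unless one of the following holds:

1. They are $t$-siblings for some $t$, and the items $(t,R_t(v))$ and $(t,R_t(w))$ do not conflict.
2. They are admissible children, of different types, of some vertex $f$, and the items they represent do not conflict.

In the second case, $f$ is assembled from segments of $v$ and $w$. Adjacency therefore depends only on the equalities between their entries, and $\Delta_n$ is a pattern graph.

**(P1.2)** *Two admissible children of $f$ are adjacent exactly when their items conflict. A child of $f$ that is not admissible is adjacent to every child of $f$ of another type.*

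Children of the same type are siblings and have the same left halves. Children of different types $t,t'$ differ in exactly the left halves $L_t$ and $L_{t'}$. Hence only condition 1 can apply to the former, and only condition 2 to the latter.

We must check that a second common parent changes nothing. Let $v$ be a $t$-child and $w$ a $t'$-child of $f$. A common parent giving them these same types equals $f$. Suppose that a common parent gives them the opposite types. Then $R_t(v)=L_t(w)$ and $R_{t'}(w)=L_{t'}(v)$. For either parent, the two payloads are then contained in the parent and are disjoint from each other. So, for either parent, condition 2 holds exactly when $\{t,t'\}=\{D_0,D_1\}$. This proves (P1.2).

Fix $f$, and let $\Omega$ be the set of the $m=n-r_0$ elements not occurring in it. The admissible children of non-data types correspond bijectively to the non-data items over $\Omega$, and we identify them with these items.

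The payload of a $D_\beta$-child can use the elements of $\Omega$ and the entries of $L_{D_\beta}(f)$. For an injective $z\in\Omega^8$, let $D(z,\beta)$ be the set of $D_\beta$-children whose payload begins with $z$. All these sets have the same size $P=\Theta(n^{\ell-8})$.

Call the remaining data children *free*. The atom mentioned by a free $D_\beta$-child contains an entry of $L_{D_\beta}(f)$, and no child of another type mentions such an atom. Free children therefore conflict with no other child.

A set is *complete for $f$* if it contains no conflict and consists of:

- all the free children;
- one of the sets $D(z,0),D(z,1)$ for each injective $z\in\Omega^8$;
- one proof item for each $\bar x\in\Omega^h$;
- one bonus item for each bonus payload over $\Omega$.

A complete set $S$ determines a relation $Z_S$ on injective tuples. We say that $S$ *claims* $u$ if it contains an item $(B_1,y)$ with $y_1=u$.

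**(P1.3)** *The following statements hold.*

*(i) Let $(Z,W)$ be valid. Any choice of one bonus item per payload that claims only elements of $W$ extends to a complete set whose data part describes $Z$.*

*(ii) If a complete set $S$ claims $u$, then $u$ is legible for $Z_S$ and $\mathrm{str}_{Z_S}(u)\in K$.*

*(iii) Every maximum independent set of $\Delta_n$ is complete for some $f$.*

For (i), take relations $\bar R$ witnessing validity. For each $\bar x$, choose a suitable $\bar x'$ and the proof item giving the actual truth values.

For (ii), extend the consistent assertions of $S$ to a structure on $\Omega$. The proof items show that it satisfies $\forall\bar x\,\exists\bar x'\,\psi$. Its pair $(Z,W)$ is therefore valid, and $u\in W$.

For (iii), let $S$ be a maximum independent set. The $D_0$-children of any vertex form an independent set, so $|S|=\Omega(n^\ell)$. The sunflower lemma (Erdős and Rado, 1960) says that any sufficiently large family of $r_0$-sets contains any prescribed number of sets whose pairwise intersections are all equal. Apply it to the sets of entries of the members of $S$, and then apply the pigeonhole principle to the positions of the common entries. We obtain two members of $S$ whose common entries occupy the same positions.

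Children of different types of one parent share entries in different positions. So these two members are $t$-siblings for some $t$. Let $C$ consist of all members of $S$ that agree with them outside $R_t$. If $S=C$, the members of $S$ clearly have a common parent.

Otherwise, let $w\in S\setminus C$. If $w$ were a sibling of one member of $C$, it would differ from another member in two right halves and no left half, and would be adjacent to it. Hence condition 2 holds between $w$ and every member of $C$.

The two segments involved are the same for all members of $C$, since these have the same left halves. One of the two segments is $t$, since the members of $C$ differ there. If $w$ is the $t$-child in its pair with $v\in C$, then $R_t(v)=L_t(w)$, and this holds for at most one $v$. For some $v\in C$, therefore, $v$ is the $t$-child. The corresponding parent $f_w$ agrees with $C$ outside segment $t$ and with $w$ in segment $t$, and $R_t(w)=L_t(v)$. It is a parent of every member of $C$.

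For $w,w'\in S\setminus C$, we thus have $R_t(w)=R_t(w')$. Suppose that $L_t(w)\ne L_t(w')$. Then $w$ and $w'$ must satisfy condition 2 with $t$ as one of the types. This forces $L_t(w)=R_t(w')=R_t(w)$, or the symmetric equality, contradicting injectivity. So all the parents $f_w$ coincide, and $S$ consists of children of one vertex $f$.

There are only $O(n^{\ell-1})$ non-data children, so $S$ contains a data child. By (P1.2), all its members are admissible and no two of them conflict. Hence $S$ meets at most one of $D(z,0),D(z,1)$ for each $z$. It also has at most one proof item per $\bar x$ and at most one bonus item per payload. By (i) with $W=\emptyset$, all the resulting bounds on its size can be attained together. Since $S$ is maximum, it is complete.

*The rule $\Pi$.* Put $r=r_0+(2r_0+4)$. The first $r_0$ entries of an injective $r$-tuple form its *base*, which is a vertex of $\Delta_n$. Two $r$-tuples are adjacent if their bases are adjacent in $\Delta_n$, or if one is obtained from the other by exchanging its last two entries. This defines $\Pi$, independently of the rates.

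The tuples with base $v$ form the *fibre* of $v$. Each fibre induces a perfect matching with $M$ edges, where $\sqrt M=\Theta(n^{r_0+2})$. Let $\mathrm{wt}(v)$ be the independence number of the thinned fibre, and extend $\mathrm{wt}$ additively to sets.

The weights are independent. Each is a sum of $M$ independent copies of a variable with values in $\{0,1,2\}$ and mean $\mu>0$. This variable takes the value $1$ with positive probability. It also takes the value $0$ if $p_V<1$, and the value $2$ if $p_E<1$. Its variance is therefore positive.

Consider the following two events.

- $E_1$: whenever two disjoint sets of $n$ vertices of $G$ are completely joined in $\Gamma_n(\Pi)$, some edge of $G$ joins them.
- $E_2$: $|\mathrm{wt}(v)-\mu M|\le n\sqrt M$ for all $v$.

The first fails with probability at most $n^{2rn}(1-p_E)^{n^2}$. By Hoeffding's inequality, the second fails with probability at most $2n^{r_0}e^{-n^2/2}$.

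Call an independent set of $\Delta_n$ *heavy* if its weight is within $\sqrt M$ of the largest weight of an independent set. For a set $I$ of vertices of $G$, let $S(I)$ be the set of bases whose fibre contains at least $n$ members of $I$.

**(P1.4)** *Assume $E_1$ and $E_2$. If $I$ is independent in $G$ and $|I|\ge\alpha(G)-n^2$, then $S(I)$ is heavy and is complete for some $f$.*

By $E_1$, the set $S(I)$ is independent. Its weight is at least $|I|-n^{r_0+1}$. Conversely, every independent set of $\Delta_n$ has weight at most $\alpha(G)$. Since $n^2+n^{r_0+1}\le\sqrt M$, the set $S(I)$ is heavy.

By $E_2$, an independent set of larger cardinality would outweigh $S(I)$ by at least $\mu M-2n^{r_0+1}\sqrt M$, which exceeds $\sqrt M$. Thus $S(I)$ is a maximum independent set, and (P1.3) applies.

From now on, fix one vertex $f$, with its set $\Omega$. For each injective $z\in\Omega^8$, put
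$$\zeta(z)=\mathrm{wt}(D(z,1))-\mathrm{wt}(D(z,0)).$$
Let $Z^*(z)$ be true if $\zeta(z)>0$ and false if $\zeta(z)<0$. An auxiliary fair coin for $z$ decides a tie. The values $Z^*(z)$ are independent fair bits.

Call $u\in\Omega$ *clear* if it is legible for $Z^*$ and $|\zeta(z)|>n^{h+5}\sqrt M$ for every $z$ beginning with $u$. We show that
$$\Pr[u\text{ is not clear}]=O(1/n).\tag{1}$$
For fixed $u$, the numbers $\sigma(u,u')$ are independent sums of $\Theta(n^6)$ fair signs. Each takes any given value with probability $O(n^{-3})$. So $u$ is illegible with probability $O(1/n)$.

Next, $\zeta(z)$ is a sum of $PM$ independent copies of a fixed bounded, centred, nonconstant variable. The Berry–Esseen theorem gives
$$\Pr\big[|\zeta(z)|\le n^{h+5}\sqrt M\big]=O\big(n^{h+5}/\sqrt P\big)=O(n^{-8}).$$
At most $n^7$ tuples begin with $u$, which proves (1).

We need one more event.

- $E_3$: for every $u\in\Omega$, summing over the bonus payloads $y$ over $\Omega$ with $y_1=u$,
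$$\sum_y\max\{0,\ \mathrm{wt}(B_1,y)-\mathrm{wt}(B_0,y)\}\ge 3n^{h+1}\sqrt M.$$

Each sum has $\Theta(n^{h+2})$ independent terms. By the central limit theorem, each term is at least $\sqrt M$ with probability bounded away from zero. Chernoff's bound shows that $E_3$ fails with probability $e^{-\Omega(n^2)}$.

**(P1.5)** *Assume $E_2$ and $E_3$. Let $S$ be heavy and complete for $f$, and let $u$ be clear. Then $\mathrm{str}_{Z_S}(u)=\mathrm{str}_{Z^*}(u)$, and $S$ claims $u$ if and only if this string belongs to $K$.*

All complete sets have the same number of non-data members, at most $2n^{h+3}$. By $E_2$, the non-data parts of two complete sets differ in weight by at most $4n^{h+4}\sqrt M$.

Suppose that $Z_S$ and $Z^*$ disagree on a tuple $z$ beginning with $u$. Switch to the other data set for $z$, and rebuild the non-data part using (P1.3)(i) with $W=\emptyset$. The weight increases by more than $(n^{h+5}-4n^{h+4})\sqrt M$, contradicting heaviness. The two relations therefore agree on all tuples beginning with $u$, and the strings are equal.

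If $S$ claims $u$, the string belongs to $K$ by (P1.3)(ii). Suppose conversely that it belongs to $K$ and that $u$ is not claimed. Let $W$ consist of $u$ and the claimed elements. Then $(Z_S,W)$ is valid.

For each bonus payload beginning with $u$, replace the $B_0$-item by the heavier of the two bonus items. Then replace the proof items using (P1.3)(i). The first change gains at least $3n^{h+1}\sqrt M$, by $E_3$. The second loses at most $2n^{h+1}\sqrt M$, by $E_2$. This again contradicts heaviness.

**(P1.6)** *If (c) holds, an algorithm for $K$ as in (P1.1) exists.*

Modify the algorithm in (c) so that it first applies a uniformly random permutation of $[n]$ to its input, and afterwards undoes this permutation on its output $I$. The joint distribution of $(G,I)$ is now invariant under permutations.

Let $E$ be the event that $E_1,E_2,E_3$ hold, the algorithm succeeds, and $S(I)$ is complete for our fixed $f$. There are at most $n^{r_0}$ possible parents, all equivalent under permutations. By (P1.4) and the failure bounds above,
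$$\Pr[E]\ge\tau:=\tfrac12\,n^{-c-r_0}.$$

For $u\in\Omega$, let $\omega_u$ consist of the marks inside the fibres of $D(z,0)$ and $D(z,1)$, together with the auxiliary coin of $z$, for all $z$ beginning with $u$. These $m$ blocks are independent of each other and of all the remaining randomness.

Call a value of $\omega_u$ *poor* if $\Pr[E\mid\omega_u]<\tau/(2m)$. Then
$$\tau\le\Pr[E]\le\frac{\tau}{2}+\prod_{u\in\Omega}\big(1-\Pr[\omega_u\text{ is poor}]\big).$$
Consequently some $u_0$ satisfies
$$\Pr[\omega_{u_0}\text{ is poor}]\le\frac{\ln(2/\tau)}{m}=O\Big(\frac{\log n}{n}\Big).\tag{2}$$

We next explain how to plant a string $s$ of $m-1$ bits at $u$. For $u'\ne u$, define the *flip at $u'$* as follows. For every $z$ beginning with $(u,u')$, exchange the marks inside the fibres of $D(z,0)$ with those inside the fibres of $D(z,1)$, along a fixed bijection preserving fibres and matchings. Also reverse the auxiliary coin of $z$.

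The flips commute and preserve the distribution. The flip at $u'$ negates $\sigma(u,u')$ for $Z^*$ and changes no other such number. To plant $s$, sample all the marks and coins. If $u$ is legible, apply the unique set of flips that makes $\mathrm{str}_{Z^*}(u)=s$. Otherwise do nothing. When $s$ is uniform, the set of flips is uniform, so $\omega_u$ retains its original distribution.

On input $s$, take $n=|s|+1+r_0$. For every $u\in\Omega$, make $\lceil20m/\tau\rceil$ independent trials. In each trial, plant $s$ at $u$, run the modified algorithm and compute $S=S(I)$. Accept if, in some trial, $S$ is complete for $f$, claims $u$, and satisfies $\mathrm{str}_{Z_S}(u)=s$. All of this takes polynomial time.

- Case 1: $s\notin K$. By (P1.3)(ii), we never accept.
- Case 2: $s\in K$. Call a string exceptional if, after it is planted at $u_0$, the probability that $\omega_{u_0}$ is poor or $u_0$ is not clear exceeds $1/2$. By (1), (2) and Markov's inequality, a fraction $O((\log n)/n)$ of all strings is exceptional. If $s$ is not exceptional, then in each trial at $u_0$, with probability at least $\tau/(4m)$, the element $u_0$ is clear and $E$ occurs. Such a trial accepts, by (P1.4) and (P1.5). We therefore accept with probability at least $1-e^{-5}$.

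This proves (P1.6). Together with (P1.1), it shows that (c) implies (a). □

**Remark** The reduction also preserves absence of error, as in Levin's original formulation. Suppose that the algorithm in (c) always returns either a maximum independent set or "don't know". The inequality $\mathrm{wt}(S(I))\ge|I|-\sqrt M$ then certifies heaviness, and it holds on $E$. The other hypotheses of (P1.5) can be checked directly. A trial can thus certify $s\notin K$ as well as $s\in K$. Every NP language then has, under the uniform distribution, a scheme that may answer "don't know" but is never wrong.

The hardness also extends to solutions that miss the optimum by an almost linear amount.

**Corollary 1** *For every $\gamma>0$ there is a rule with the following property, where $N$ is the number of vertices of its pattern graph and $G$ is a thinning. Suppose that a randomised polynomial-time algorithm finds an independent set of size at least $(1-N^{-\gamma})\alpha(G)$ with inverse polynomial probability, for all large $n$. Then NP is easy on average.*

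**Proof** Add $b$ coordinates to the tuples of $\Pi$. Join two tuples if they agree on the new coordinates and are adjacent under $\Pi$ on the others. The resulting pattern graph is a disjoint union of copies of $\Gamma_{n-b}(\Pi)$. Choose $b$ so that $N^{-\gamma}\le n^{-r-1}$ for large $n$.

Each copy has at most $n^r$ vertices, so a successful output is maximum in all but a fraction $1/n$ of the copies. Given a thinning of $\Gamma_{n-b}(\Pi)$, place it in a uniformly random copy and thin the others independently. The chosen position is independent of the resulting graph. Statement (c) follows. □

## 4 CONSEQUENCES ON ILP CLASSES

We now return to learning. Let $\Pi$ be the rule of Theorem 1, and let $N$ be the number of vertices of $\Gamma_n(\Pi)$. Form $\Gamma_n^k$ by adding $k-1$ edgeless parts of $N^2$ vertices each, and joining any two vertices that lie in different parts. The original graph counts as one part. For $k=1$, this is the vertex-transitive graph of Theorem 1 itself.

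**Theorem 2** *Fix $k\ge1$ and rates as in Definition 2. Let $\mathcal H\subseteq k$-HORN contain all sets of at most $k$ basic clauses. On thinnings of $\Gamma_n^k$, the following are equivalent.*

*(a) NP is easy on average.*

*(b) $\mathcal H$ is robustly learnable on average.*

*(c) $\mathcal H$ is occasionally robustly learnable.*

**Proof** Assume (a). The sample has polynomial size, so polynomially many examples reveal all of $G$ with probability at least $1-\delta/2$. Finding $k$ independent sets whose union reaches a given threshold is an NP search problem. The first step of the proof of Theorem 1 therefore finds an optimal family with probability at least $1-\delta/2$. Lemma 1 turns it into an optimal hypothesis. This proves (b), which implies (c).

Assume (c). Given a thinning $G_0$ of $\Gamma_n(\Pi)$, sample the remaining marks to obtain a thinning $G$ of $\Gamma_n^k$. Run the learner with an inverse polynomial $\epsilon$ smaller than the probability of a single example. An $\epsilon$-optimal hypothesis is then optimal. By Lemma 1, we obtain independent sets $I_1,\dots,I_k$ with a largest possible union, with inverse polynomial probability. For $k=1$, Theorem 1 now applies.

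Let $k>1$. Except with exponentially small probability, the analogue of $E_1$ holds for $\Gamma_n^k$, and each added part retains at least $p_VN^2/2$ vertices. Each $I_j$ then has $n$ or more vertices in at most one part. If there is such a part, call it the main part of $I_j$.

An added part that is the main part of no $I_j$ has at most $kn$ covered vertices. This loss exceeds $N$, so the family would be worse than one that just covers all the added parts. Hence $k-1$ of the sets have added parts as their main parts, and together they cover at most $kn$ vertices of $G_0$.

By optimality, the whole family covers at least $\alpha(G_0)$ vertices of $G_0$. The remaining set therefore contains at least $\alpha(G_0)-kn\ge\alpha(G_0)-n^2$ of them. Statement (c) of Theorem 1 holds, and (a) follows. □

### 4.1 Determinate clauses

In an $ij$-determinate clause, predicates have arity at most $j$ and variables have depth at most $i$. Each new variable has a unique binding once the earlier ones are bound. A single nonrecursive clause of this kind is PAC-learnable for fixed $i$ and $j$ (Muggleton and Feng, 1992).

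**Corollary 2** *Unless NP is easy on average, $ij$-determinate $k$-HORN is not even occasionally robustly learnable on thinnings of $\Gamma_n^k$, for any fixed $i\ge0$ and $j,k\ge1$.*

**Proof** A basic clause uses unary predicates, and its only variable occurs in the head. It is therefore determinate of depth $0$, and Theorem 2 applies. □

### 4.2 Local clauses

A variable is free if it does not occur in the head. The locality of a clause is the largest number of body literals connected to one another through free variables. A single clause of constant locality is PAC-learnable (Cohen, 1994).

**Corollary 3** *Unless NP is easy on average, $d$-local $k$-HORN is not even occasionally robustly learnable on thinnings of $\Gamma_n^k$, for any fixed $d\ge0$ and $k\ge1$.*

**Proof** A basic clause has no free variable, so its locality is $0$. Theorem 2 applies again. □

## 5 CONCLUDING REMARKS

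The link that Jappy et al. anticipated between robust learning and average-case completeness holds already for one clause with unary predicates. The examples can be drawn uniformly from a fixed symmetric data set that has undergone independent random deletions. A heuristic that finds the best clause on any inverse polynomial fraction of these instances, at all large sizes, would make all of NP easy on average. It would then also yield a learner that succeeds on almost all of them. Symmetry and independence are therefore not sufficient conditions for efficient robust learning, unless NP is easy on average.

The result has three limits. First, it concerns proper learning: the sample has polynomial size, so a learner allowed arbitrarily many clauses can memorise it. Second, it uses inverse polynomial accuracy, and we make no hardness claim for constant $\epsilon$. Third, the rule $\Pi$ is obtained from a universal machine and has a very large arity. We do not know the least arity at which completeness occurs, nor whether it occurs for unordered tuples whose adjacency depends only on the size of their intersection.
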